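# A Short Proof of the Error Estimate for an Approximate Eigensolver for Self-Consistent Field Calculations

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the estimate of Hofstätter and Koch for the error of the eigenvectors after one step of their approximate eigensolver. As in the original result, the eigenproblem is real, symmetric and definite, and the initial approximations are sufficiently accurate. The wanted eigenvalues are simple, non-zero, and smaller in modulus than the first discarded one. Both branches of the estimate follow from the Galerkin condition and one scalar quadratic inequality. The stronger bound for a single vector is recovered as well. All first-order constants are the original ones, and the search space need not have maximal dimension.

**Keywords** Generalized eigenvalue problem; Iterative diagonalization; Rayleigh–Ritz method; Kantorovich inequality

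**Mathematics Subject Classification** 65F15, 65F08, 15A45

## 1 Introduction

In this paper, we revisit the error analysis of a subspace method for the eigenproblems $Hx=\lambda Sx$ of the *self-consistent field cycle* in electronic structure computations. The method was introduced for the WIEN2k code in [1]. It extends approximations to the $m$ lowest eigenvectors by their residuals, preconditioned with $H^{-1}$, and performs one Rayleigh–Ritz step.

Hofstätter and Koch [3, Theorem 1] bounded the error of the $j$-th new vector by the error of the $j$-th old one, up to terms of second order. Their factor depends only on $\lambda_j/\lambda_{m+1}$ and changes its form when this ratio equals $2\sqrt2-2$. Their proof expands a QR-decomposition and the reduced eigenproblem to obtain a Sylvester equation. For dimension $n=2m+1$, its solution is estimated through an inverse eigenvalue problem and the maximization of a rational function of $m$ variables. Larger $n$ are then reduced to this case. We know of no other earlier proof.

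Related estimates are found in [4–6, 10]. For positive definite $H$ the method is a *block preconditioned steepest descent* step, for which Neymeyr and Zhou [6] give sharp bounds on the Ritz values. Knyazev and Skorokhodov obtained a sharp eigenvector estimate for the single-vector iteration, see [4, Theorem 1.3.1]. In the present setting it applies to $m=1$ and positive definite $H$, with angles measured in the inner product given by $H$. Nakatsukasa [5] bounds the errors of Ritz vectors in terms of residuals. Zhao [10] describes the entries of Ritz vectors asymptotically for subspace iteration, where the search space is not enlarged.

Our proof tests the Galerkin condition with one vector that has no component in the wanted eigenspace. This gives an exact identity, and an inequality of Kantorovich type turns the identity into the required bound. The number $2\sqrt2-2$ appears as the positive solution of $\mu^2/4=1-\mu$. Apart from elementary inequalities, we use only the min-max principle.

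Several ingredients are borrowed. The splitting in the eigenvector basis is that of [3], as is the observation that the new error has no first-order part in the wanted eigenspace, which we prove anew. The normalized basis (11) below is classical in the analysis of subspace iteration, see [9] and [7, Chapter 14]. Lemma 1 follows the pattern of a standard proof of the Kantorovich inequality, in which a pointwise bound is summed and the arithmetic-geometric mean inequality is applied, cf. [2, 8]. For $m=1$ we use the familiar description of a Ritz vector of a Krylov space through the remaining Ritz values, cf. [7, Chapter 12].

The paper is organized as follows. Section 2 recalls the algorithm, and Section 3 states the theorem with its assumptions. Section 4 shows by an example that the inequality behind our proof has the best possible constant. Appendix A contains the complete proof.

## 2 The Approximation Algorithm

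Let $H,S\in\mathbb R^{n\times n}$ be symmetric, with $H$ non-singular and $S$ positive definite, and let $1\le m<n$. We write

$$HX=SX\Lambda,\qquad X^TSX=I,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\tag{1}$$

with the eigenvalues in ascending order. The first $m$ columns $X_{1:m}=[x_1,\dots,x_m]$ of $X$ are sought. One step of the method of [1, 3] reads as follows.

- Input: linearly independent approximations $Y=[y_1,\dots,y_m]$.
- Form $Z=[z_1,\dots,z_m]$ from
$$\vartheta_j=\frac{y_j^THy_j}{y_j^TSy_j},\qquad z_j=H^{-1}(H-\vartheta_jS)y_j,\tag{2}$$
and let $\mathcal V$ be the column space of $[Y\ Z]$.
- Compute the *Ritz pairs* $(\gamma,u)$ on $\mathcal V$, defined by $u\in\mathcal V$, $u^TSu=1$ and the *Galerkin condition*
$$w^T(H-\gamma S)u=0\qquad\text{for all }w\in\mathcal V.\tag{3}$$
- Output: $S$-orthonormal Ritz vectors $y_{\mathrm{new},1},\dots,y_{\mathrm{new},m}$ for the $m$ lowest Ritz values $\gamma_1\le\dots\le\gamma_m$.

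In [3], the matrix $[Y\ Z]$ is assumed to have rank $2m$, and (3) is written as a $2m\times2m$ eigenproblem in this basis. We do not need the rank assumption.

The min-max principle [7, Chapters 10 and 11] states that for $1\le j\le\dim\mathcal V$,

$$\gamma_j=\min_{\substack{\mathcal U\subseteq\mathcal V\\ \dim\mathcal U=j}}\ \max_{0\ne w\in\mathcal U}\frac{w^THw}{w^TSw}\ \ge\ \lambda_j.\tag{4}$$

## 3 The Main Result

The eigenvalues are non-zero because $H$ is non-singular. We assume further that

$$-\lambda_{m+1}<\lambda_1<\dots<\lambda_m<\lambda_{m+1}\le\dots\le\lambda_n.\tag{5}$$

These are the conditions of [3], except that the discarded eigenvalues may be multiple. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and measure errors in the norm $\|w\|_{X^TS}=\|X^{-1}w\|=(w^TSw)^{1/2}$. The input is written as

$$Y=X_{1:m}+\varepsilon XD,\qquad\|D\|\le1.\tag{6}$$

Any other fixed bound for $D$ can be absorbed into $\varepsilon$. We choose the signs of the output so that $x_j^TSy_{\mathrm{new},j}\ge0$, and put

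$$\Delta y_j=y_j-x_j,\qquad \Delta y_{\mathrm{new},j}=y_{\mathrm{new},j}-x_j.$$

**Theorem 1** (Hofstätter and Koch [3]) *Let $H$ and $S$ be as in Section 2, and assume (5) and (6). For sufficiently small $\varepsilon>0$ and $j=1,\dots,m$,*

$$\|\Delta y_{\mathrm{new},j}\|_{X^TS}\le\begin{cases}\dfrac{|\lambda_j|}{\lambda_{m+1}}\,\|\Delta y_j\|_{X^TS}+O(\varepsilon^2)&\text{if }\lambda_j/\lambda_{m+1}\le2\sqrt2-2,\\[3mm] \dfrac14\,\dfrac{(2-\lambda_j/\lambda_{m+1})^2}{\sqrt{1-\lambda_j/\lambda_{m+1}}}\,\|\Delta y_j\|_{X^TS}+O(\varepsilon^2)&\text{if }\lambda_j/\lambda_{m+1}\ge2\sqrt2-2.\end{cases}\tag{7}$$

*If $m=1$, then on both sides of this threshold*

$$\|\Delta y_{\mathrm{new},1}\|_{X^TS}\le\frac{|\lambda_1|}{\lambda_2}\,\|\Delta y_1\|_{X^TS}+O(\varepsilon^2).\tag{8}$$

*The admissible size of $\varepsilon$ depends only on $m$ and the eigenvalues. The constants in $O(\varepsilon^2)$ depend only on $\lambda_1,\dots,\lambda_{m+1}$.*

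The two factors in (7) are given by a single expression. For $\mu<1$ define

$$\kappa(\mu)=\frac{p+q}{2\sqrt{pq}},\qquad\text{where}\quad q=1-\mu,\quad p=\max\{q,\ \mu^2/4\}.\tag{9}$$

For $-1<\mu<1$ we have $\mu^2/4\le q$ exactly when $\mu\le2\sqrt2-2$, and then $\kappa(\mu)=1$. For $\mu\ge2\sqrt2-2$ we have $p+q=(2-\mu)^2/4$ and $2\sqrt{pq}=\mu\sqrt{1-\mu}$. Hence (7) is the statement

$$\|\Delta y_{\mathrm{new},j}\|_{X^TS}\le|\mu|\,\kappa(\mu)\,\|\Delta y_j\|_{X^TS}+O(\varepsilon^2),\qquad\mu=\lambda_j/\lambda_{m+1}.\tag{10}$$

We prove (10) and (8) in Appendix A.

## 4 An Example

This section is not needed for the proof. The function $\kappa$ enters through the inequality

$$\|k\|\,\|Tk\|\le\kappa(\mu)\,k^T(A-\mu I)k,\qquad T=I-\mu A^{-1},$$

which Lemma 1 establishes for diagonal matrices $A$ with entries at least $1$. We show that equality occurs with $k\neq0$ for every $\mu\in(-1,1)$.

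For $\mu\le2\sqrt2-2$, take the scalars $A=1$ and $k=1$. Both sides then equal $q$. For $\mu>2\sqrt2-2$, take

$$A=\operatorname{diag}\Big(1,\frac{2\mu}{2-\mu}\Big),\qquad k=\Big(\sqrt{p\mu},\ \sqrt{q(p-q)}\Big)^T.$$

Then $T=\operatorname{diag}(q,\mu/2)$, and

$$\|k\|^2=p-q^2,\qquad\|Tk\|^2=pq\,\|k\|^2,\qquad k^T(A-\mu I)k=\frac{2pq}{p+q}\,\|k\|^2.$$

Both sides now equal $\sqrt{pq}\,\|k\|^2$.

The bend in (7) thus marks the point beyond which a mixture of two discarded eigenvectors can be less favorable in this inequality than any single one. Numerical examples on the sharpness of (7) itself are given in [3, Section 4].

## 5 Conclusions

We have proved the estimate of Hofstätter and Koch, including the case $m=1$, without computing the first-order term of the new error. The Galerkin condition and one scalar inequality bound this error directly for all $m$ and $n$. Under (5) and (6), the remainder is also uniform in $D$, even if the preconditioned residuals are linearly dependent or nearly so.

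## A Proof of Theorem 1

In Subsection A.1 we bound the part of a Ritz vector that lies outside the wanted eigenspace. Subsection A.2 gives a bound without the factor $\kappa$ for $m=1$. Neither bound has a remainder term. In Subsection A.3 we deduce the theorem.

### A.1 A Bound for the Ritz Vectors

The change of coordinates $w\mapsto X^{-1}w$ carries the algorithm for $(H,S)$ into the algorithm for $(\Lambda,I)$, and $\|\cdot\|_{X^TS}$ into the Euclidean norm. Dividing $H$ by $\lambda_{m+1}>0$ changes neither $Z$ nor the output. We may therefore assume $S=X=I$, $\lambda_{m+1}=1$, and

$$H=\Lambda=\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}=\begin{bmatrix}I+\varepsilon D_1\\ \varepsilon D_2\end{bmatrix},$$

where the upper blocks have $m$ rows. The diagonal entries of $\Lambda_1$ lie in $(-1,1)$, and those of $\Lambda_2$ are at least $1$. All $O$-terms below are meant in norm, with constants depending only on $\Lambda_1$.

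For small $\varepsilon$ the block $Y_1$ is invertible. Also every $\vartheta_j$ is non-zero, since $\vartheta_j\to\lambda_j\ne0$ as $\varepsilon\to0$, uniformly in $D$. By (2), we then have $\Lambda^{-1}y_j=(y_j-z_j)/\vartheta_j\in\mathcal V$. So $\mathcal V$ contains the columns of

$$G:=\Lambda^{-1}YY_1^{-1}\Lambda_1=\begin{bmatrix}I\\ \Lambda_2^{-1}F\end{bmatrix},\qquad F:=Y_2Y_1^{-1}\Lambda_1=\varepsilon D_2\Lambda_1+O(\varepsilon^2).\tag{11}$$

**Proposition 1** *Let $(\gamma,u)$ be a Ritz pair with $\gamma<1$. Write $u=\begin{bmatrix}v\\k\end{bmatrix}$ with $v\in\mathbb R^m$, and let $T=I-\gamma\Lambda_2^{-1}$. Then*

$$(\Lambda_1-\gamma I)v=-F^TTk,\tag{12}$$

$$\|k\|\le\kappa(\gamma)\,\|Fv\|.\tag{13}$$

*Proof* By (3), the residual $(\Lambda-\gamma I)u$ is orthogonal to $\mathcal V$. Its orthogonality to the columns of $G$ is (12). Its orthogonality to

$$u-Gv=\begin{bmatrix}0\\k-\Lambda_2^{-1}Fv\end{bmatrix}\in\mathcal V$$

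reads

$$k^T(\Lambda_2-\gamma I)k=(Fv)^TTk.$$

Lemma 1 below and the Cauchy–Schwarz inequality now give

$$\|k\|\,\|Tk\|\le\kappa(\gamma)\,k^T(\Lambda_2-\gamma I)k\le\kappa(\gamma)\,\|Fv\|\,\|Tk\|.$$

As $T$ is invertible, either $k=0$ or we may divide by $\|Tk\|$. In both cases (13) follows. □

**Lemma 1** *Let $A$ be a diagonal matrix with diagonal entries at least $1$, let $\mu<1$, and put $T=I-\mu A^{-1}$. Then every vector $k$ satisfies*

$$\|k\|\,\|Tk\|\le\kappa(\mu)\,k^T(A-\mu I)k.$$

*Proof* Take $p,q$ from (9). Let $a$ be a diagonal entry of $A$, and let $t=1-\mu/a$ be the corresponding entry of $T$. From $at=a-\mu$ we get $t-qa=(a-1)(\mu-t)$. We multiply by $t$ and use $t(\mu-t)\le\mu^2/4\le p$ to obtain

$$t^2-q(a-\mu)=(a-1)\,t(\mu-t)\le p(a-1)=p(a-\mu)-pq.$$

Thus $pq+t^2\le(p+q)(a-\mu)$. Multiplying by the square of the corresponding component of $k$ and summing gives the second inequality in

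$$2\sqrt{pq}\,\|k\|\,\|Tk\|\le pq\,\|k\|^2+\|Tk\|^2\le(p+q)\,k^T(A-\mu I)k.$$

The first is the arithmetic-geometric mean inequality. □

### A.2 The Special Case $m=1$

For $m=1$, the matrices $F$ and $g:=G$ are column vectors, and $v$ is a scalar.

**Proposition 2** *If $m=1$, the Ritz vector $u=\begin{bmatrix}v\\k\end{bmatrix}$ for $\gamma_1$ satisfies $\|k\|\le\|F\|$.*

*Proof* Here $\mathcal V=\operatorname{span}\{g,\Lambda g\}$. If $F=0$, this is the first coordinate axis and $k=0$. Otherwise $g$ is not an eigenvector, so $\mathcal V$ has an orthonormal basis $u,u'$ of Ritz vectors, with Ritz values $\gamma_1\le\gamma_2$.

The vector $(\gamma_2I-\Lambda)g$ lies in $\mathcal V$. By (3), its inner products with $u'$ and $u$ are $0$ and $(\gamma_2-\gamma_1)u^Tg$, respectively. Hence

$$(\gamma_2I-\Lambda)g=(\gamma_2-\gamma_1)(u^Tg)\,u.$$

By (4), we have $\gamma_1\ge\lambda_1$ and $\gamma_2\ge\lambda_2>\lambda_1$. Comparing first components therefore gives

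$$0<\gamma_2-\lambda_1=(\gamma_2-\gamma_1)(u^Tg)\,v\le(\gamma_2-\lambda_1)\,\|g\|\,|v|.$$

It follows that $1\le v^2\|g\|^2\le v^2+\|F\|^2$, so $\|k\|^2=1-v^2\le\|F\|^2$. □

### A.3 The General Case and Completion of the Proof

Let $m$ be arbitrary and fix $j\le m$. Write $y_{\mathrm{new},j}=\begin{bmatrix}v\\k\end{bmatrix}$, and let $e_j$ be the $j$-th unit vector of $\mathbb R^m$.

**Step 1** *The Ritz value satisfies $\lambda_j\le\gamma_j\le\lambda_j+2\|F\|^2=\lambda_j+O(\varepsilon^2)$.*

*Proof* Let $c\in\operatorname{span}\{e_1,\dots,e_j\}$. Then $c^T(\Lambda_1-\lambda_jI)c\le0$. Since $(a-\lambda_j)/a^2\le2$ for $a\ge1$, and $\|c\|\le\|Gc\|$, we find

$$(Gc)^T(\Lambda-\lambda_jI)Gc\le(Fc)^T\Lambda_2^{-2}(\Lambda_2-\lambda_jI)Fc\le2\|F\|^2\|Gc\|^2.$$

These vectors $Gc$ form a $j$-dimensional subspace of $\mathcal V$, so (4) gives both bounds. □

For small $\varepsilon$, the value $\gamma_j$ thus lies in the fixed interval $[\lambda_j,(\lambda_j+\lambda_{j+1})/2]\subset(-1,1)$. In particular, Proposition 1 applies with $\|T\|\le2$. This interval has positive distance from every $\lambda_i$ with $i\ne j$. By (9), the function $\kappa$ is Lipschitz continuous on it, so

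$$\kappa(\gamma_j)=\kappa(\lambda_j)+O(\varepsilon^2).\tag{14}$$

**Step 2** *We have $v=e_j+O(\varepsilon^2)$, and hence $\|\Delta y_{\mathrm{new},j}\|\le\|k\|+O(\varepsilon^2)$.*

*Proof* Since $F=O(\varepsilon)$ and $\|v\|\le1$, (13) gives $k=O(\varepsilon)$. Then (12) gives $(\Lambda_1-\gamma_jI)v=O(\varepsilon^2)$, and therefore $v-v_je_j=O(\varepsilon^2)$. Our choice of sign ensures $0\le v_j\le1$, so

$$0\le1-v_j\le1-v_j^2=\|v-v_je_j\|^2+\|k\|^2=O(\varepsilon^2).\qquad\square$$

**Step 3** (Proof of Theorem 1). By (11) and Step 2,

$$Fv=\lambda_j\,\varepsilon D_2e_j+O(\varepsilon^2).$$

The vector $\varepsilon D_2e_j$ is the lower block of $\Delta y_j$, so $\|Fv\|\le|\lambda_j|\,\|\Delta y_j\|+O(\varepsilon^2)$. Together with Step 2, (13) and (14), this yields

$$\|\Delta y_{\mathrm{new},j}\|\le\kappa(\gamma_j)\,\|Fv\|+O(\varepsilon^2)\le|\lambda_j|\,\kappa(\lambda_j)\,\|\Delta y_j\|+O(\varepsilon^2).$$

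As $\lambda_{m+1}=1$, this is (10), which is equivalent to (7).

For $m=1$ we use Proposition 2 in place of (13) and obtain

$$\|\Delta y_{\mathrm{new},1}\|\le\|F\|+O(\varepsilon^2)\le|\lambda_1|\,\|\Delta y_1\|+O(\varepsilon^2),$$

which is (8). □
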